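# Exact Asymptotic Risk of Entropy Estimation for Large Alphabets and Power-Law Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately Shannon's entropy can be estimated from $N$ independent samples when the alphabet is large, unknown or countably infinite. The minimax mean squared error has been known only up to constant factors, even for finite alphabets. We determine it to within a factor $1+o(1)$. For alphabets of size $A\to\infty$ with $A=o(N\log N)$, it is
$$\Big(\frac{\beta_0A}{N\log A}\Big)^2+\frac{\log^2A}{4N},$$
where $\beta_0$ is a classical constant of polynomial approximation, numerically about $0.227$. We prove a corresponding formula for power-law tails $\pi_{(i)}\le(R/i)^{1/d}$ with known $d\in(0,1)$, provided that $R=O((N\log N)^{1-d})$ and either $R\to\infty$ or $d>1/2$. The constants are values of an explicit extremal problem for Hankel transforms. We also find the exact cost of not knowing $A$ or $R$, in the range where the first term dominates and tends to zero. For finite alphabets, $\beta_0$ must then be replaced by a strictly larger constant, which is at most $2\beta_0$.

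**Keywords:** entropy, minimax risk, adaptive estimation, power laws, Pitman–Yor process, Hankel transform, least favorable priors

## 1 Introduction

Entropy is routinely estimated from samples that leave much of the alphabet unseen. Neural spike patterns, words and biological species are standard examples. Archer, Park and Pillow (2014) singled out two features of such data: the number of possible symbols is unknown, and the probabilities tend to decay as a power law. Their Pitman–Yor mixture (PYM) estimator was designed to accommodate both. They studied its consistency and left rates of convergence open.

Behind any such design lie two questions. How well can entropy be estimated at all, and what does each of these features cost? For finite alphabets the answer is known up to constant factors (Valiant and Valiant, 2011a; Jiao et al., 2015; Wu and Yang, 2016). The constants matter here, because the best possible gain over the plugin estimator is only logarithmic. Results on orders of magnitude also show no difference between a known and an unknown alphabet size.

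We determine the constants. Our classes of distributions have an exponent $d\in[0,1)$ and a size $R$. The case $d=0$ is an alphabet of $R$ symbols, and $d>0$ gives the tails of a Pitman–Yor process with discount $d$. We find the minimax risk to within a factor $1+o(1)$ when $R=O((N\log N)^{1-d})$ and either $R\to\infty$ or $d>1/2$. This includes the critical window in which the risk has a positive limit. When the risk tends to zero and is dominated by bias, we also find the best constant available to an estimator that knows $d$ but not $R$. For finite alphabets it is strictly worse than the minimax constant.

The results come from a sharp cutoff. We attach to each distribution a Hankel transform of its list of probabilities. With $A=RN^d$, a sample determines this transform at frequencies below $(1-\varepsilon)N\log A$. In the worst case it cannot detect a change confined to frequencies above $(1+\varepsilon)N\log A$. Entropy estimation then reduces to a deterministic extrapolation problem.

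Section 2 states the problem and reviews earlier work. Section 3 introduces the transform and defines the constants. Section 4 constructs the estimators and the least favorable priors, and Section 5 states their properties. Proofs are in the appendices.

## 2 Entropy Estimation

We observe $N$ independent draws from a distribution $\boldsymbol\pi=(\pi_i)$ on a countable alphabet, and wish to estimate
$$H(\boldsymbol\pi)=-\sum_i\pi_i\log\pi_i .$$
Logarithms are natural. Let $n_i$ be the count of symbol $i$, let $\lambda_i=N\pi_i$, and let $K$ be the number of distinct symbols observed. The *multiplicities* are $m_j=\#\{i:n_i=j\}$ for $j\ge1$. We write $\operatorname{poi}_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $\|X\|=(\mathbb EX^2)^{1/2}$.

### 2.1 Plugin estimator and bias correction

The entropy of the empirical distribution is biased downward, and no estimator is unbiased (Paninski, 2003). If $\pi_i\asymp i^{-1/d}$ with $1/2<d<1$, the plugin estimator has error of order $N^{d-1}$ (Antos and Kontoyiannis, 2001). Hashino and Tsukuda (2026) give its asymptotic bias under regular variation. Our construction starts from the corrected estimator
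$$\hat H_{\rm base}=\sum_{i:n_i\ge1}\frac{n_i}{N}\big(\psi_0(N)-\psi_0(n_i)\big),\tag{1}$$
where $\psi_0$ is the digamma function (Zhang, 2012; Schürmann, 2015). Mesner (2025) uses an estimator of this type to obtain the parametric rate when $\pi_i\lesssim i^{-2}$.

### 2.2 Bayesian estimators and power-law classes

Nemenman, Shafee and Bialek (2002) mix Dirichlet priors on an alphabet of known size. PYM mixes Pitman–Yor priors instead. Under a Pitman–Yor process with discount $d\in(0,1)$, the ranked probabilities are such that $i\pi_{(i)}^d$ converges almost surely to a finite limit (Pitman and Yor, 1997).

One family of classes covers both settings. For a measure $\nu$ on $(0,\infty)$ and $0\le d<1$, put
$$S_d(\nu)=\sup_{y>0}\,y^d\,\nu(y,\infty).$$
Define $S_d(\boldsymbol\pi)$ by applying this to the counting measure of the nonzero $\pi_i$, and let
$$\mathcal P_d(R)=\{\boldsymbol\pi:S_d(\boldsymbol\pi)\le R\},\qquad R\ge2 .$$
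Thus $\mathcal P_0(R)$ consists of the distributions with at most $R$ symbols. For $d>0$ the condition is $\pi_{(i)}\le(R/i)^{1/d}$ for all $i$. Almost every Pitman–Yor draw with discount $d$ satisfies it for some $R$.

### 2.3 Minimax rates

The minimax risk is
$$\mathcal R_N(d,R)=\inf_{\hat H}\ \sup_{\boldsymbol\pi\in\mathcal P_d(R)}\|\hat H-H(\boldsymbol\pi)\|^2 .$$
We describe it using an effective alphabet size, a bias scale and a noise scale:
$$A=RN^d,\qquad r_N=\frac{R}{(N\log A)^{1-d}}=\frac{A}{N(\log A)^{1-d}},\qquad v_N=\frac{\log R}{2(1-d)\sqrt N}.\tag{2}$$

For $d=0$, Valiant and Valiant (2011a) showed that $\Theta(A/\log A)$ samples are necessary and sufficient for constant accuracy. Jiao et al. (2015) and Wu and Yang (2016) proved $\mathcal R_N\asymp r_N^2+v_N^2$ for bounded $r_N$, using best polynomial approximation. These are the closest results to ours. The optimal order can be attained without knowing $A$, and related adaptive guarantees appear in Han et al. (2015) and Hao and Orlitsky (2020).

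Valiant and Valiant (2011b) and Polyanskiy and Wu (2019) used convex duality to relate linear estimators to lower bounds. We use duality in the same spirit. We know of no earlier evaluation of the constant multiplying $r_N^2$, for any $d$.

## 3 The Hankel Transform of a Discrete Distribution

Let $J_0$ be the Bessel function of order zero, and put
$$\mathcal J(u)=J_0(2\sqrt u)=\sum_{k\ge0}\frac{(-u)^k}{k!^2},\qquad g(u)=1-\mathcal J(u).$$
Then $0<g(u)\le\min(u,2)$ for $u>0$, and $g(u)\to1$ as $u\to\infty$. For a measure with $S_d(\nu)<\infty$, define
$$\Phi_\nu(s)=\int g(sy)\,\nu(dy),\qquad s\ge0 .$$

### 3.1 Multiplicities as Laguerre coefficients

Let $L_j(s)=\sum_k\binom jk(-s)^k/k!$ be the Laguerre polynomials. The following identities are classical, and are familiar from photon counting (Cahill and Glauber, 1969).

**Proposition 1.** *Let $s,\lambda\ge0$ and $j\ge1$, and let $Y$ be Poisson with mean $\lambda$. Then*
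$$\mathbb E[1-L_Y(s)]=g(s\lambda),\qquad \operatorname{poi}_j(\lambda)=-\int_0^\infty e^{-t}L_j(t)\,g(t\lambda)\,dt,\qquad |L_j(s)|\le e^{s/2}.$$

These identities suggest where the cutoff lies. Suppose that about $A$ symbols are observed. By the first identity, $\sum_ig(s\lambda_i)$ can be estimated with noise about $e^{s/2}\sqrt A$. This is small compared with $A$ as long as $s<\log A$.

By the second identity, a change of size $A$ in this transform, confined to frequencies above $s$, moves the expected multiplicities by about $Ae^{-s/2}$. This is smaller than their fluctuation $\sqrt A$ as soon as $s>\log A$. The two thresholds coincide.

### 3.2 The hidden part of the entropy

Define
$$\eta(y)=\int_1^\infty\frac{g(sy)}{s^2}\,ds,\qquad T(\nu)=\int\eta\,d\nu=\int_1^\infty\frac{\Phi_\nu(s)}{s^2}\,ds .$$
The function $\eta$ is continuous, takes values in $[0,2]$, tends to $1$ at infinity, and is $O(y\log(1/y))$ at zero. Writing $\eta(y)=y\int_y^\infty g(u)u^{-2}du$ gives, for an absolute constant $c_\star$,
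$$-y\log y=\eta(y)-c_\star y-\int_0^1\frac{sy-g(sy)}{s^2}\,ds .\tag{3}$$
Hence $T$ is the part of the entropy carried by frequencies above $1$.

Call $(\nu_0,\nu_1)$ a *matched pair* if $\Phi_{\nu_0}=\Phi_{\nu_1}$ on $[0,1]$. For $r\ge0$ define, with suprema over matched pairs,
$$\beta_d(r)=\tfrac12\sup\Big\{T(\nu_1)-T(\nu_0):\ S_d(\nu_k)\le1,\ \int y\,d\nu_k\le\frac1r\ \text{ for }k=0,1\Big\},\tag{4}$$
$$\beta_d^*=\sup\big\{T(\nu_1)-T(\nu_0):\ S_d(\nu_0)+S_d(\nu_1)\le1\big\}.\tag{5}$$
The moment constraint is void when $r=0$, and we write $\beta_d=\beta_d(0)$.

These constants are also the errors of the best linear extrapolation from $[0,1]$. This is an instance of the duality of optimal recovery (see Donoho, 1994).

**Proposition 2.** *We have $0<\beta_d(r)\le\beta_d\le\beta_d^*\le2\beta_d<\infty$. For each $\varepsilon>0$, each of the following holds for some function of the form*
$$\Delta(y)=\eta(y)-\sum_{j=1}^{J}a_j\,g(s_jy),\qquad 0<s_j<1.\tag{6}$$

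*(a) There is a constant $a_0$ such that $|\int\Delta\,d\nu-a_0|\le\beta_d(r)+\varepsilon$ whenever $S_d(\nu)\le1$ and $\int y\,d\nu\le1/r$.*

*(b) $|\int\Delta\,d\nu|\le\beta_d^*+\varepsilon$ whenever $S_d(\nu)\le1$.*

## 4 Entropy Inference at the Cutoff

### 4.1 The Laguerre estimator

Fix a function $\Delta$ as in (6) and a cutoff $\ell\ge1$. Put
$$u_\ell(n)=\int_0^\infty\big(1-L_n(s)\big)\frac{\mathbf 1_{\{s\le\ell\}}-(1+s+s^2)e^{-s}}{s^2}\,ds+\frac1\ell\sum_{j=1}^Ja_j\big(1-L_n(\ell s_j)\big),$$
and define
$$\hat H_\ell=\hat H_{\rm base}+\frac1N\sum_{n\ge1}m_n\,u_\ell(n).\tag{7}$$
The integral removes the bias of $\hat H_{\rm base}$ at frequencies below $\ell$. The sum extrapolates to higher frequencies. For a given cutoff, the estimator is linear in the multiplicities.

When $R$ is known, we take $\Delta$ from Proposition 2(a), set $\ell=(1-\varepsilon)\log A$, and report
$$\hat H_\ell+a_0R(N\ell)^{d-1}.\tag{8}$$
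When $R$ is unknown, we take $\Delta$ from Proposition 2(b) and report
$$\hat H_{\hat\ell},\qquad\text{where }\hat\ell=\lceil(1-\varepsilon)\log(2K)\rceil.\tag{9}$$

### 4.2 Least favorable priors

Take a matched pair, a small $\theta\in(0,1)$, and a probability vector $\mathbf h$. Put $N'=(1+\theta)N$ and $M=(1+\theta)^3N\log A$. For $k=0,1$, define a measure on $(0,\infty)$ by
$$\Lambda_k(B)=RM^d\int\mathbf 1_B(y/M)\,e^{-\theta N'y/M}\,\nu_k(dy)+\frac{A}{\log^2A}\int_BN'e^{-\theta N'x}\,dx.\tag{10}$$
Let $z=\int x\,d\Lambda_0$, which will be less than $1$. Form a list of weights from the numbers $(1-z)h_i$ and the points of a Poisson process with intensity $\Lambda_k$. Normalize the list to obtain a random distribution $\boldsymbol\pi^{(k)}$.

The first term of (10) places the difference between the two priors just above the cutoff. The second term is a common background that masks what remains visible, a device also used by Valiant and Valiant (2011b). Varying $\mathbf h$ will produce the variance term of the risk.

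## 5 Theoretical Properties

Throughout, $d\in[0,1)$ is fixed, $N\to\infty$, and $R=R_N\ge2$. Call the sequence $R_N$ *admissible* if $r_N$ converges to some $r\in[0,\infty)$, and either $R_N\to\infty$ or $d>1/2$. Our main result is the following.

**Theorem 3 (Exact minimax risk).** *For every admissible sequence,*
$$\mathcal R_N(d,R)=(1+o(1))\big(\beta_d(r)^2\,r_N^2+v_N^2\big).$$

Three cases deserve separate mention.

- For a finite alphabet with $A\to\infty$ and $A=o(N\log N)$, the theorem gives the formula in the abstract. In particular, let $\delta\to0$ with $\delta A/\log^3A\to\infty$. The number of samples needed for root mean squared error $\delta$ is then $(\beta_0+o(1))A/(\delta\log A)$.
- For a fixed power law, with $d>1/2$ and $R$ constant, the minimax root mean squared error is asymptotic to $\beta_dR\,(dN\log N)^{d-1}$.
- In the critical window $r>0$, the root mean squared error converges to $r\beta_d(r)>0$. Since the classes grow with $R$, uniformly consistent estimation requires $r_N\to0$.

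The estimator (8) uses $R$, which in practice is rarely known. The next theorem gives the exact cost of doing without it.

**Theorem 4 (Unknown size).**

*(a) There is one sequence of estimators, depending only on $d$, such that for every admissible sequence,*
$$\sup_{\mathcal P_d(R)}\|\hat H-H\|^2\le(1+o(1))\big(\beta_d^{*2}\,r_N^2+v_N^2\big).$$

*(b) Let $r_N\to0$ and $v_N=o(r_N)$. Suppose that a sequence of estimators satisfies*
$$\sup_{\mathcal P_d(cR)}\|\hat H-H\|\le(\beta+o(1))\,c\,r_N\qquad\text{for every fixed }c\ge1 .$$
*Then $\beta\ge\beta_d^*$.*

In the setting of (b), replacing $R$ by $cR$ multiplies $r_N$ by $c+o(1)$. The two parts therefore match. Part (b) also shows that the full cost is paid even when $R$ is known up to a constant factor.

For finite alphabets the minimax constant is a classical one, and the cost is strictly positive. Let $E_n$ be the error of best uniform approximation of $x\log x$ on $[0,1]$ by polynomials of degree at most $n$.

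**Theorem 5 (Finite alphabets).** *We have*
$$\beta_0=\lim_{n\to\infty}n^2E_n\qquad\text{and}\qquad\beta_0<\frac{\beta_0}{1-\beta_0^2/8}\le\beta_0^*\le2\beta_0 .$$

The limit was studied by Ibragimov (1946). Jiao et al. (2015) report a numerical value corresponding to $\beta_0\approx0.227$.

The gap between the two constants is numerically much larger than the bound in Theorem 5. Consider the signed measure
$$\sigma=\frac2\pi\,\delta_{\pi^2/16}+\sum_{k\ge1}\frac{8(-1)^k}{\pi^2(4k^2-1)}\,\delta_{k^2\pi^2/4}.$$
By the Fourier series of $\cos(\pi\omega/2)$, the integral $\int\cos(2\omega\sqrt y)\,d\sigma$ is constant for $|\omega|\le1$. Averaging over $\omega=\sqrt s\cos\phi$ shows that the positive and negative parts of $\sigma$ are matched. Their total mass is $2/\pi+4/\pi^2$, and numerically $\int\eta\,d\sigma\approx0.291$. So $\beta_0^*$ is at least about $0.279$, and an unknown alphabet size costs at least about 23% more samples. None of the proofs uses these decimal values.

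## 6 Conclusion

We have found the asymptotic minimax risk of entropy estimation along all admissible sequences, for finite alphabets and for the power-law tails that motivate Pitman–Yor priors. Where the risk is small and dominated by bias, an unknown alphabet size increases the error by a constant factor greater than one and at most two. These values are benchmarks for any entropy estimator, Bayesian or not.

The results are asymptotic and treat $d$ as known. We have no closed form for the constants, and we do not know whether $\beta_d^*>\beta_d$ when $d>0$. The cutoff argument makes little use of entropy itself, so it may also give sharp constants for support size and species discovery.

## Appendix A. Derivations for the Hankel Transform

In the appendices, $C$ denotes constants that may depend on fixed quantities such as $d$, $\varepsilon$, $\theta$ and the matched pair. They do not depend on $N$ or $\boldsymbol\pi$. We set $p=(3+d)/4$, so that $d<2p-1<p<1$. Integrating the tail bound gives
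$$\int\min(1,y^q)\,d\nu\le\frac{q}{q-d}\,S_d(\nu)\qquad(q>d).\tag{11}$$
In the same way, $\Phi_\nu(s)\le Cs^dS_d(\nu)$.

### A.1 Proof of Proposition 1

The first identity follows from $\mathbb E\binom Yk=\lambda^k/k!$. Termwise integration gives
$$\int_0^\infty e^{-t}\mathcal J(t\lambda)\,dt=e^{-\lambda}.\tag{12}$$
Combine this with the generating function $\sum_jw^jL_j(t)=(1-w)^{-1}e^{-tw/(1-w)}$. The result is
$$\sum_jw^j\int_0^\infty e^{-t}L_j(t)\mathcal J(t\lambda)\,dt=e^{-\lambda(1-w)}.$$
The second identity follows by comparing coefficients, since $\int_0^\infty e^{-t}L_j(t)\,dt=0$ for $j\ge1$. The inequality is (7.21.3) in Szegő (1975). ∎

### A.2 Proof of Proposition 2

The inequalities between the constants follow from the definitions, and finiteness follows from (11).

For positivity, take a nonzero smooth function $b\ge0$ with compact support in $(1,2)$. Its Hankel transform $\hat b(y)=\int\mathcal J(sy)b(s)\,ds$ is bounded and rapidly decreasing. Hankel inversion gives $\int g(sy)\hat b(y)\,dy=-b(s)$. Small multiples of the positive and negative parts of $\hat b(y)\,dy$ thus form a feasible matched pair with different values of $T$.

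Let $\mathcal C$ be the convex set of measures appearing in (a). By (11), the measures $\min(1,y^p)\,\nu(dy)$ for $\nu\in\mathcal C$ have compact weak closure on $[0,\infty]$. After division by $\min(1,y^p)$, the functions $\eta(y)$ and $g(sy)$ are continuous on $[0,\infty]$, vanish at $0$, and equal $1$ at $\infty$. The constraints defining $\mathcal C$ pass to the part of any limit on $(0,\infty)$, by lower semicontinuity.

Let $\mathcal K$ be the closure of $\{(T(\nu),\Phi_\nu):\nu\in\mathcal C\}$ in the product space $\mathbb R\times\mathbb R^{(0,1)}$. It is compact and convex, and each of its points has the form
$$\big(T(\nu)+c,\ \Phi_\nu+c\big),\qquad\nu\in\mathcal C,\ c\ge0.\tag{13}$$
The second coordinate determines $c$, because $\Phi_\nu(0+)=0$. Consequently, if $(t,0)\in\mathcal K-\mathcal K$, then $t\le2\beta_d(r)$.

Strictly separate the point $(2\beta_d(r)+2\varepsilon,0)$ from $\mathcal K-\mathcal K$ by a continuous linear functional. Such a functional involves finitely many coordinates. Its first coefficient is nonzero because $0\in\mathcal K-\mathcal K$, and we normalize it to $1$. This gives a function $\Delta$ for which $\int\Delta\,d\nu$ varies by at most $2\beta_d(r)+2\varepsilon$ over $\mathcal C$. Take $a_0$ to be the midpoint of its range.

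For (b), take $r=0$ and use the set
$$\{t\kappa_1-(1-t)\kappa_0:\ \kappa_0,\kappa_1\in\mathcal K,\ 0\le t\le1\},$$
which is compact, convex and symmetric. By (13) and (5), it does not contain $(\beta_d^*+\varepsilon,0)$. Separate as before. ∎

### A.3 Regular pairs

Call a matched pair *regular* if $\int y(1+|\log y|)\,d\nu_k<\infty$ for $k=0,1$.

**Lemma 6.** *The suprema in (4) and (5) may be restricted to regular pairs. The two measures in a regular pair have the same first moment, and*
$$-\int y\log y\,d(\nu_1-\nu_0)=T(\nu_1)-T(\nu_0).\tag{14}$$

**Proof.** For small $\delta>0$ put
$$\chi(y)=\Big(\int_0^1\mathcal J(\delta uy)\,du\Big)^2=\frac{J_1(2\sqrt{\delta y})^2}{\delta y}.$$
Then $0\le\chi\le1$ and $\chi(y)=O(y^{-3/2})$. The Bessel product formula states that
$$\mathcal J(ay)\mathcal J(by)=\frac1\pi\int_0^\pi\mathcal J\big((a+b+2\sqrt{ab}\cos\phi)y\big)\,d\phi .$$
Hence both $\chi(y)$ and $\chi(y)\mathcal J(sy)$ are averages of $\mathcal J(ty)$ over $0\le t\le(\sqrt s+2\sqrt\delta)^2$. So $\chi(y)g(sy)$ is a difference of two averages of $g(ty)$ over that range.

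It follows that $\chi\nu_0$ and $\chi\nu_1$ have the same transform on $[0,c]$, where $c=(1-2\sqrt\delta)^2$. Their images under $y\mapsto cy$ form a regular matched pair. Neither $S_d$ nor the first moment has increased. As $\delta\to0$, the values of $T$ converge to the original ones by dominated convergence.

In a regular pair, both first moments equal $\lim_{s\downarrow0}\Phi_{\nu_k}(s)/s$. Integrating (3) and applying Tonelli's theorem gives (14). ∎

## Appendix B. Proofs of the Upper Bounds

Let $\boldsymbol\pi\in\mathcal P_d(R)$ with $2\le R\le N^2$. Admissible sequences eventually lie in this range, and the estimates below are uniform over it. Put $\bar K=\sum_i\min(1,\lambda_i)$. By (11),
$$1\le\bar K\le CA,\qquad\sum_i\min(1,\lambda_i^q)\le\frac{qA}{q-d}\quad(q>d).\tag{15}$$
Also put $\varphi(\lambda)=\lambda\int_\lambda^\infty e^{-t}t^{-1}dt$.

**Lemma 7.** *For a constant $C_d$ depending only on $d$,*
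$$\Big|H-\mathbb E\hat H_{\rm base}-\frac1N\sum_i\varphi(\lambda_i)\Big|\le\frac2{N-1},\qquad\|\hat H_{\rm base}-\mathbb E\hat H_{\rm base}\|\le v_N+\frac{C_d}{\sqrt N}.$$
*Moreover, $H\le(\log R)/(1-d)+C_d$.*

**Proof.** Let $n_i'$ be the count of symbol $i$ among $N-1$ draws. Using $\psi_0(1+n)-\psi_0(1)=\int_0^1(1-(1-t)^n)t^{-1}dt$, we find
$$\mathbb E\hat H_{\rm base}=\sum_i\pi_i\,\mathbb E[\psi_0(N)-\psi_0(1+n_i')]=H-\sum_i\pi_i\int_{\pi_i}^1\frac{(1-x)^{N-1}}{x}\,dx .$$
The first claim follows from the inequality
$$|(1-x)_+^{N-1}-e^{-Nx}|\le\big(x+(N-1)x^2\big)e^{-(N-1)x}.$$

Let $X$ be an independent draw, and put $I=-\log\pi_X$ and $h=(\log R)/(2(1-d))$. Since $\sum_i\min(\pi_i,x)\le Rx^{1-d}/(1-d)$, we have
$$\mathbb P(I\ge2h+t)\le e^{-(1-d)t}/(1-d).$$
This bounds $H=\mathbb EI$. As $I\ge0$, it also gives $\|I-h\|\le h+C_d$.

Raising a count from $n$ to $n+1$ increases $\sum_{i:n_i\geq 1}n_i\psi_0(n_i)$ by $a(n)=\psi_0(n+1)+\mathbf 1_{\{n\ge1\}}$. Here $|a(n)-\log(1+n)|\le1$. The Efron–Stein inequality therefore gives
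$$\sqrt{N\operatorname{var}\hat H_{\rm base}}\le\sqrt{\operatorname{var}a(n_X')}\le\sqrt{\operatorname{var}\log(1+\lambda_X)}+1+\Big\|\log\frac{1+n_X'}{1+\lambda_X}\Big\| .$$
The first term on the right is at most $\|I-h\|$, because $\log(1+\lambda_X)$ is a 1-Lipschitz function of $I$. The last term is at most $1$, by $\log^2u\le u+u^{-1}-2$ and $\mathbb E(1+n_i')^{-1}\le\min(1,1/\lambda_i)$. ∎

**Lemma 8.** *Let $u$ be bounded with $u(0)=0$, and let $Y_i$ be Poisson with mean $\lambda_i$. With probability at least $1-N^{-8}$,*
$$\Big|\sum_iu(n_i)-\sum_i\mathbb Eu(Y_i)\Big|\le C\sup|u|\,\sqrt{\bar K}\,\log N .$$

**Proof.** Take the $Y_i$ independent. The sum $\sum_iu(Y_i)$ has variance at most $\bar K\sup|u|^2$. By Bernstein's inequality, it obeys the stated bound except with probability $N^{-11}$. The counts $(n_i)$ have the law of $(Y_i)$ given $\sum_iY_i=N$, an event of probability at least $1/(e\sqrt N)$. ∎

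### B.1 The error of the Laguerre estimator

Integration by parts gives $\varphi(\lambda)=\int_1^\infty(1-e^{-t\lambda})t^{-2}dt-(1-e^{-\lambda})$. Substituting (12),
$$\varphi(\lambda)=\int_0^\infty g(s\lambda)\,\frac{1-(1+s+s^2)e^{-s}}{s^2}\,ds .$$
Also $\int_\ell^\infty g(s\lambda)s^{-2}ds=\eta(\ell\lambda)/\ell$. Proposition 1 now yields
$$\mathbb Eu_\ell(Y_i)=\varphi(\lambda_i)-\frac{\Delta(\ell\lambda_i)}{\ell},\qquad u_\ell(0)=0,\qquad\sup|u_\ell|\le Ce^{\ell/2}.$$

By Lemmas 7 and 8, for each $\ell\ge1$, with probability at least $1-N^{-8}$,
$$\hat H_\ell-H=(\hat H_{\rm base}-\mathbb E\hat H_{\rm base})-B_\ell+O\Big(\frac{e^{\ell/2}\sqrt{\bar K}\log N}{N}\Big).\tag{16}$$
The bias term is
$$B_\ell=\frac1{N\ell}\sum_i\Delta(\ell\lambda_i)=R(N\ell)^{d-1}\int\Delta\,d\nu^\ell,\qquad\nu^\ell=\frac1{R(N\ell)^d}\sum_{i:\pi_i>0}\delta_{\ell\lambda_i}.$$
Note that $S_d(\nu^\ell)\le1$ and $\int y\,d\nu^\ell=(N\ell)^{1-d}/R$.

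All the estimators used below are $O(N^2)$ deterministically. Events of probability $O(N^{-7})$ therefore contribute $O(N^{-3})$ to the risk, and we ignore them.

### B.2 Upper bound in Theorem 3

Put $\rho_N^2=\beta_d(r)^2r_N^2+v_N^2$. Admissibility implies $N^{-1/2}=o(\rho_N)$.

If $A<N^{1/3}$, use $\hat H_{\rm base}$. Since $\varphi(\lambda)\le C\min(1,\lambda^p)$, its bias is $O(A/N)=o(\rho_N)$. Lemma 7 gives the result.

If $A\ge N^{1/3}$, use (8). The remainder in (16) is $O(A^{1-\varepsilon/2}\log N/N)=o(r_N)$. The first moment of $\nu^\ell$ is $(1-\varepsilon)^{1-d}/r_N$, which is eventually at most $1/r$. Proposition 2(a) gives
$$|B_\ell-a_0R(N\ell)^{d-1}|\le(\beta_d(r)+\varepsilon)(1-\varepsilon)^{-1}r_N .$$
This term is deterministic, and the first term in (16) is centered, so their mean squares add. Apply Lemma 7 and let $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 4(a)

Fix $\varepsilon<1/2$ and use (9). We may assume that (16) holds for all of the $O(\log N)$ possible values of $\hat\ell$. We may also assume that the bound of Lemma 8 holds for $u(n)=\mathbf 1_{\{n\ge1\}}$. Then $K\le C\bar K\log N$, so the remainder in (16) at $\ell=\hat\ell$ is
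$$O(A^{1-\varepsilon/2}\log^2N/N)=o(r_N+N^{-1/2}).$$
It remains to bound $B_{\hat\ell}$.

*Case 1: $A<N^{1/3}$ or $\bar K<A^{1-\varepsilon}$.* We have $|\Delta(y)|\le C\min(1,y^p)$. By Cauchy–Schwarz and (15) with $q=2p-1$,
$$|B_{\hat\ell}|\le\frac CN\sum_i\min(1,\lambda_i^p)\le\frac CN\sqrt{\bar KA}=o(r_N+N^{-1/2}).$$

*Case 2: $A\ge N^{1/3}$ and $\bar K\ge A^{1-\varepsilon}$.* For large $N$, Lemma 8 gives $\bar K/2\le K\le2\bar K$. Hence $\hat\ell=\ell_0+O(1)$, where the deterministic number $\ell_0=(1-\varepsilon)\log\bar K$ is at least $(1-\varepsilon)^2\log A$.

The function $\Delta(y)/\min(1,y^p)$ is continuous on $[0,\infty]$. Therefore
$$\sup_y\frac{|\Delta(cy)/c-\Delta(y)|}{\min(1,y^p)}\to0\qquad\text{as }c\to1 .$$
With (11), this gives $B_{\hat\ell}=B_{\ell_0}+o(r_N)$. Proposition 2(b) gives $|B_{\ell_0}|\le(\beta_d^*+\varepsilon)(1-\varepsilon)^{-2}r_N$.

In both cases, for all $N$ beyond a threshold depending only on $d$ and $\varepsilon$,
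$$\|\hat H_{\hat\ell}-H\|\le\Big[\frac{(\beta_d^*+\varepsilon)^2}{(1-\varepsilon)^4}\,r_N^2+\Big(v_N+\frac{C_d}{\sqrt N}\Big)^2\Big]^{1/2}+\varepsilon\,(r_N+N^{-1/2}).$$
The threshold does not depend on $R$. Letting $\varepsilon=\varepsilon_N\to0$ slowly enough gives a single sequence of estimators with the required property. ∎

## Appendix C. Proofs of the Lower Bounds

It suffices to consider estimators that are functions of the multiplicities. To see this, clip an estimator to the range of $H$. Then average it over orderings of the sample and over permutations of the first $n$ labels. By convexity, this does not increase its maximum risk over class members supported on those labels.

The multiplicities take finitely many values, so a subsequential limit as $n\to\infty$ works for all finitely supported members. Any other member is approximated within the class, in entropy and in total variation, by moving a remote tail onto its largest atom. The same averaging shows that knowing the labels of a finite alphabet does not help.

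**Lemma 9.** *Suppose that $A\ge N^{1/3}$ and $r_N\to r<\infty$. Let $(\nu_0,\nu_1)$ be a regular pair whose common first moment $m$ satisfies $rm<1$. Let $c_k\ge1$ and $c_k>S_d(\nu_k)$. Suppose that $\mathbf h=\mathbf h_N$ is a point mass or satisfies $S_d(\mathbf h)=o(R)$. Then the priors of Section 4.2 have the following properties.*

*(a) $\boldsymbol\pi^{(k)}\in\mathcal P_d(c_kR)$ with probability tending to one.*

*(b) $H(\boldsymbol\pi^{(k)})=(1-z)H(\mathbf h)+\mu_k+o_P(r_N)$. Here $z\le rm+o(1)$, the numbers $\mu_k$ do not depend on $\mathbf h$, and*
$$\frac{\mu_1-\mu_0}{r_N}\to(1+\theta)^{-3(1-d)}\big(T(\nu_1)-T(\nu_0)\big).$$

*(c) Up to $o(1)$ in total variation, the multiplicities of $N$ draws from $\boldsymbol\pi^{(k)}$ can be generated from independent Poisson counts with means $N'(1-z)h_i$, by a random procedure that depends on neither $k$ nor $\mathbf h$.*

**Proof.** The hypotheses give $\log A\asymp\log N$ and $A=O(N\log A)$. Put $\sigma=\nu_1-\nu_0$. Its transform $\Phi_\sigma=\Phi_{\nu_1}-\Phi_{\nu_0}$ vanishes on $[0,1]$ and is $O(s^d)$. By Proposition 1, uniformly in $j\ge1$ and $\ell\ge1$,
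$$\Big|\int\operatorname{poi}_j(y/\ell)\,d\sigma\Big|=\Big|\int_\ell^\infty e^{-s}L_j(s)\,\Phi_\sigma(s/\ell)\,ds\Big|\le Ce^{-\ell/2}.\tag{17}$$

*Step 1: total weight and entropy.* Put $\tau=\theta N'/M$, so that $\log A\le1/\tau\le C\log A$. Note that
$$RM^{d-1}=(1+\theta)^{-3(1-d)}r_N .$$
The background contributes $O(A/(N\log^2A))=o(1)$ to $z$, so $z\le rm+o(1)$.

Write $\xi_N$ for any quantity bounded by $\sqrt A(\log N)^C/N$. Every such quantity is $o(r_N)$. Applying (17) with $j=1$ and $\ell=1/\tau$ gives
$$\int x\,d(\Lambda_1-\Lambda_0)=RM^{d-1}\int ye^{-\tau y}\,d\sigma=O(\xi_N).$$
Since the first moments of the $\nu_k$ are finite, (10) also gives
$$\int x^2(1+\log^2x)\,d\Lambda_k=O(\xi_N^2).$$
Hence the sums of $x$ and of $-x\log x$ over the Poisson points lie within $O_P(\xi_N)$ of their means. In particular, the total weight is $Z=1+O_P(\xi_N)$.

The sum of $-x\log x$ over all the weights is $O_P(\log N)$, where Lemma 7 bounds the contribution of $\mathbf h$. The entropy equals $Z^{-1}$ times this sum, plus $\log Z$. This proves the expansion in (b), with
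$$\mu_k=-(1-z)\log(1-z)-\int x\log x\,d\Lambda_k .$$
Moreover,
$$\mu_1-\mu_0=-RM^{d-1}\int y\log y\;e^{-\tau y}\,d\sigma+O(\xi_N\log M).$$
Dominated convergence and (14) complete the proof of (b).

*Step 2: membership in the class.* Fix $c'$ with $S_d(\nu_k)<c'<c_k$. The background has tail at most $CRx^{-d}/\log^2A$. So for large $N$ we have $\Lambda_k(x,\infty)\le c'Rx^{-d}$ for all $x$.

With probability tending to one, no Poisson point exceeds $N^{-1/2}$. For $x\le N^{-1/2}$ we have $Rx^{-d}\ge\sqrt A\to\infty$. Represent the number of points above $x$ as a unit-rate Poisson process at time $\Lambda_k(x,\infty)$. The strong law then shows that the points have $S_d\le(c'+o_P(1))R$.

If $S_d(\mathbf h)=o(R)$, claim (a) follows from subadditivity of $S_d$ and $Z\to1$. If $\mathbf h$ is a point mass, it adds $o(R)$ to $x^d\#\{i:\pi_i>x\}$ for $x\le2N^{-1/2}$. For larger $x$ that quantity is at most $1\le c_kR$. So (a) holds in this case too.

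*Step 3: the data.* Give each weight $x$ an independent Poisson count with mean $N'x$. Since $Z\to1$, the total count is at least $N$ with probability tending to one. A random subsample of size $N$ is then an independent sample from $\boldsymbol\pi^{(k)}$. Its multiplicities can be generated from those of the full sample.

The multiplicities contributed by the Poisson points are independent of the counts of the other weights. They are independent Poisson variables with means $\gamma_{kj}=\int\operatorname{poi}_j(N'x)\,d\Lambda_k$. Use the identity
$$e^{-\theta\lambda}\operatorname{poi}_j(\lambda)=(1+\theta)^{-j}\operatorname{poi}_j((1+\theta)\lambda),$$
together with (17) at $\ell=(1+\theta)\log A$. This gives
$$|\gamma_{1j}-\gamma_{0j}|\le C(1+\theta)^{-j}A^{(1-\theta)/2}\log A .$$
The background alone gives $\gamma_{kj}\ge(1+\theta)^{-j-1}A/\log^2A$. Therefore
$$\sum_{j\ge1}\big(\sqrt{\gamma_{1j}}-\sqrt{\gamma_{0j}}\big)^2\le CA^{-\theta}\log^4A\to0 .$$
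This sum bounds the squared total variation distance between the two product Poisson laws. We may therefore generate these multiplicities from their law under $k=0$, which proves (c). ∎

### C.1 Lower bound in Theorem 3

It is enough to argue along subsequences. We may assume that $r_N/\rho_N$ and $v_N/\rho_N$ converge, and that $R$ is bounded or tends to infinity. We may also assume that $A\ge N^{1/3}$ holds either always or never.

If $r=0$ and $R\to\infty$, put $D=\lfloor(R/\log R)^{1/(1-d)}\rfloor$. Let $\mathbf h_\zeta$ have one atom of mass $1-t$ and $D$ atoms of mass $t/D$, where
$$t=\frac12+\frac{\zeta}{2\sqrt{N'}}.$$
Then $S_d(\mathbf h_\zeta)\le1+R/\log R=o(R)$. For fixed $\zeta$,
$$H(\mathbf h_\zeta)-H(\mathbf h_0)=\big((1+\theta)^{-1/2}\zeta+o(1)\big)\,v_N.\tag{18}$$
In all other cases $v_N=o(r_N)$, and we let $\mathbf h_\zeta$ be a point mass.

Suppose first that $A\ge N^{1/3}$. Take a regular pair that is feasible for (4), divide both measures by $1+\theta$, and apply Lemma 9 with $c_0=c_1=1$. Given an estimator $\hat H$, let $\tilde H$ be its composition with the procedure in Lemma 9(c). Put
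$$X_\zeta=\frac{\tilde H-(1-z)H(\mathbf h_\zeta)-(\mu_0+\mu_1)/2}{\rho_N},\qquad a=\lim\frac{\mu_1-\mu_0}{2\rho_N}.$$

Fix $B>0$. Truncate the squared loss, normalized by $\rho_N^2$, at $2(B+a^2)$. The truncated loss is bounded and Lipschitz, so the errors in Lemma 9 change its expectation by $o(1)$. Averaging over $k$, we obtain for every fixed $\zeta$
$$\begin{aligned}\rho_N^{-2}\sup_{\mathcal P_d(R)}\|\hat H-H\|^2&\ge\frac12\sum_\pm\mathbb E\min\big\{(X_\zeta\pm a)^2,\ 2(B+a^2)\big\}-o(1)\\&\ge a^2+\mathbb E\min(X_\zeta^2,B)-o(1).\end{aligned}$$

When $\mathbf h_\zeta$ is not a point mass, we have $z\to0$. Two Poisson counts, with means $N'(1-z)t$ and $N'(1-z)(1-t)$, are sufficient for $\zeta$. This experiment is locally asymptotically normal with Fisher information $1$. By (18) and the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5),
$$\sup_{F\text{ finite}}\ \liminf_N\ \max_{\zeta\in F}\ \mathbb E\min(X_\zeta^2,B)\ge\mathbb E\min(w^2G^2,B).$$
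Here $G$ is standard normal and $w=(1+\theta)^{-1/2}\lim v_N/\rho_N$. In the point-mass case $w=0$, and the inequality is trivial.

Letting $B\to\infty$ shows that the normalized risk has lower limit at least $a^2+w^2$. Now let $\theta\to0$ and optimize over the pair, using Lemma 6. Then $a^2+w^2$ approaches $1$, as required.

If $A<N^{1/3}$, then $R\to\infty$ and $r_N=o(v_N)$. The same argument applies with no Poisson points, that is, with $\boldsymbol\pi=\mathbf h_\zeta$ and $z=\mu_0=\mu_1=0$. ∎

### C.2 Proof of Theorem 4(b)

The condition $v_N=o(r_N)$ implies $A\ge N^{1/3}$ for large $N$. Take a regular pair with $T(\nu_1)>T(\nu_0)$. Both measures are nonzero, since $g>0$ on $(0,\infty)$. Multiply them by a common constant so that $S_d(\nu_k)\ge1$ for both $k$.

Apply Lemma 9 with $c_k=(1+\theta)S_d(\nu_k)$ and with $\mathbf h$ a point mass. For every real $x$,
$$\sum_{k=0,1}\min\big(|x-\mu_k|,\ |\mu_1-\mu_0|\big)\ge|\mu_1-\mu_0| .$$
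Substitute $x=\tilde H$, defined as in C.1, and take expectations. By Lemma 9 and the hypothesis, the $k$th term has mean at most $(\beta c_k+o(1))r_N$. Letting $N\to\infty$ and then $\theta\to0$ gives
$$T(\nu_1)-T(\nu_0)\le\beta\,\big(S_d(\nu_0)+S_d(\nu_1)\big).$$
By homogeneity and Lemma 6, $\beta\ge\beta_d^*$. ∎

## Appendix D. Proof of Theorem 5

Let $n\ge2$ and $b_n=n^2E_n$. By scaling, $b_n$ is the error of best approximation of $y\log y$ on $[0,n^2]$ by polynomials of degree at most $n$. All approximation errors below refer to this interval and degree.

*Step 1: low frequencies are nearly polynomial.* Let $e_n(s)$ be the approximation error of $y\mapsto g(sy)$. Substitute $y=n^2x^2$, and recall that $|J_0(w)|\le e^{|\operatorname{Im}w|}$. Bernstein's bound for functions analytic in an ellipse gives
$$e_n(s)\le\frac2{\varrho-1}\exp\big\{n\big[\sqrt s\,(\varrho-\varrho^{-1})-2\log\varrho\big]\big\}\qquad(\varrho>1).$$
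Taking $\varrho$ near $1$ shows that $e_n(s)\to0$ for each $s<1$. Taking $\varrho=s^{-1/2}$ gives $e_n(s)\le2(es)^n$ for $s\le1/4$. Since also $e_n\le1$,
$$\int_0^1e_n(s)\,s^{-2}\,ds\to0.\tag{19}$$
By (3), the approximation error of $\eta$ is $b_n+o(1)$.

*Step 2: $\beta_0\le\liminf b_n$.* Let $P_n$ be the best approximant of $\eta$. The polynomial $P_n(w^2)$ has degree at most $2n$ and is bounded by $3$ on $[-n,n]$. The Bernstein–Walsh inequality bounds it by $(3+o(1))e^{2|\operatorname{Im}w|}$, locally uniformly in $\mathbb C$. A subsequence therefore converges to an even entire function $Q$ with
$$|Q(w)|\le3e^{2|\operatorname{Im}w|},\qquad\sup_{w\in\mathbb R}|\eta(w^2)-Q(w)|\le\liminf b_n .$$

The function $F(x)=Q(|x|)$ on $\mathbb R^2$ extends to an entire function on $\mathbb C^2$. The extension is bounded by $3e^{2|\operatorname{Im}x|}$, because $|\operatorname{Im}\sqrt{x\cdot x}|\le|\operatorname{Im}x|$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of $F$ is supported in the disc of radius $2$.

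Take a matched pair with total masses at most $1$. Complete each $\nu_k$ to a probability measure by adding an atom at $0$. Let $X_k$ be a rotation-invariant random vector in $\mathbb R^2$ such that $|X_k|^2$ has this law. Its characteristic function is $1-\Phi_{\nu_k}(|\xi|^2/4)$, so the two characteristic functions agree on the disc of radius $2$.

It follows that $\mathbb EF(X_0)=\mathbb EF(X_1)$. Indeed, let $\phi$ be a Schwartz function with compactly supported Fourier transform and $\phi(0)=1$. For $0<c<1$ and small $\delta$, Fourier inversion gives the equality for $F(cx)\phi(\delta x)$. Let $\delta\to0$ and then $c\to1$.

Since $T(\nu_k)=\mathbb E\eta(|X_k|^2)$, we conclude that $T(\nu_1)-T(\nu_0)\le2\liminf b_n$.

*Step 3: the extremal measure has an atom at zero.* By the alternation theorem, there is a signed measure $\sigma_n$ of total variation $1$ that annihilates polynomials of degree at most $n$ and satisfies $-\int y\log y\,d\sigma_n=b_n$. It is a multiple of the divided difference at alternation points $y_0<\dots<y_{n+1}$.

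We must have $y_0=0$. Otherwise the derivative of the error would vanish at $n+1$ interior points. Rolle's theorem would then give a zero of $(y\log y)^{(n+1)}$, which has none.

Put $p_n=|\sigma_n\{0\}|$ and $f_n(s)=\int\frac s{y+s}\,d\sigma_n$. The formula for the divided difference of $1/(y+s)$ gives
$$|f_n(s)|=p_n\prod_{k\ge1}(1+s/y_k)^{-1}\le p_n .$$
Let $U(y)$ be the Chebyshev polynomial of the first kind of degree $n$, evaluated at $1-2y/n^2$. Then $\frac s{y+s}\big(1-\frac{U(y)}{U(-s)}\big)$ is a polynomial in $y$ of degree $n-1$. Since $|U|\le1$ on $[0,n^2]$,
$$|f_n(s)|\le\frac1{U(-s)}\le\frac2{s^2}.$$
The last inequality keeps only the quadratic term of $U(-s)$, all of whose coefficients are positive.

Finally, $y\log y=\int_0^\infty\big(\frac y{1+s}-1+\frac s{y+s}\big)ds$. Hence
$$b_n\le\int_0^\infty\min(p_n,2s^{-2})\,ds=2\sqrt{2p_n},$$
so that $p_n\ge b_n^2/8$.

*Step 4: passing to the limit.* Let $b=\limsup b_n$. Restrict $2\sigma_n^+$ and $2\sigma_n^-$ to $(0,\infty)$. Each has mass at most $1$, and their masses sum to at most $2(1-b_n^2/8)$. By Step 1, the difference of their transforms tends to zero on $(0,1)$. By (3) and (19), their values of $T$ differ by $2b_n+o(1)$.

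Take weak limits along a subsequence with $b_n\to b$, as in (13). We obtain a matched pair with
$$T(\nu_1)-T(\nu_0)=2b,\qquad S_0(\nu_k)\le1,\qquad S_0(\nu_0)+S_0(\nu_1)\le2(1-b^2/8).$$
Thus $\beta_0\ge b$ and $\beta_0^*\ge b/(1-b^2/8)$. Together with Step 2 and Proposition 2, this proves the theorem. ∎
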